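# Jointly Differentially Private Spectrum Auction with Tight Social Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrum auction can disclose bids through its channel allocation even when its clearing prices are differentially private. We determine how much social welfare must be lost if the allocation and the payments are protected too. Consider $N$ buyers on an arbitrary conflict graph, with bids in $\{0\}\cup[1,H]$. For any fixed number of channels, the best approximation ratio under $\epsilon$-joint differential privacy is $\Theta(\epsilon^{-1}\log N\cdot\log(2\min\{H,N\}))$. For unrestricted bids it is therefore $\Theta(\epsilon^{-1}\log^2N)$. The lower bound applies to all mechanisms, truthful or not, and rests on a graph in which low bidders jointly identify the high bidders who share their channel. The upper bound is attained by an exactly truthful mechanism with no additive loss. With $M\le\sqrt N$ channels, the two bounds differ by a factor $O(\log 2M)$. We also extend the mechanism to a budget-balanced double auction.

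## I. Introduction

One radio channel can serve many buyers if they do not interfere. A spectrum auction must therefore decide which buyers to group together, and its social welfare depends largely on that decision.

Chen, Ni, Zhong, Zhang and Cui [1] proposed DDSM, a differentially private double spectrum auction, and named private buyer grouping as one of their two design challenges. Like TRUST [2], DDSM forms its groups without looking at the bids. It then selects the clearing prices by the exponential mechanism.

This leaves two issues. First, welfare is compared with the best prices for the chosen grouping, which can be far worse than the best allocation. Second, the allocation is not protected, as Diana et al. [3] observed. For instance, suppose buyers $A$ and $B$ form a group and the group price is $10$. If $A$ wins, she learns with certainty that $B$ bid at least $5$.

Joint differential privacy [4] prevents such inferences. It requires that the outcomes of all other participants together reveal little about any one bid. The known allocation algorithms with this guarantee need many copies of every resource [5], [6]. An interference constraint, however, has capacity one.

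In this paper, we ask what fraction of the true optimal welfare a jointly private spectrum auction can guarantee. We prove a lower bound, and we match it with a **J**ointly private **S**pectrum auction with **B**id-dependent **G**rouping (JSBG). Our contributions are the following.

- **Lower bound.** On some conflict graph, every jointly private mechanism has approximation ratio $\Omega(\epsilon^{-1}\log N\log(2\min\{H,N\}))$ (Theorem 7). This holds even with approximate privacy, unlimited computation and no incentive constraints.
- **Matching mechanism.** For any fixed number of channels, JSBG and its variant for unbounded bids attain this ratio with pure privacy and exact truthfulness (Theorems 1–3 and 5). With $M$ channels they lose only a further factor $O(\log 2M)$. Bid-independent grouping and the usual billboard approach both lose a power of $N$ (Proposition 1).
- **Extensions.** We give a truthful, budget-balanced double auction that protects both buyers and sellers (Theorem 4). For disk graphs, we give a polynomial-time mechanism with ratio $O(1/\epsilon)$ (Theorem 6).

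Section II reviews related work, and Section III gives the model. Section IV designs and analyzes JSBG, and Section V extends it. Section VI proves the lower bound. Section VII concludes and states what remains open.

## II. Related Work

**Truthful spectrum auctions.** TRUST [2] combines bid-independent grouping with McAfee's double auction [7]. Hoefer et al. [8] approximate the optimal welfare on conflict graphs, and Milgrom and Segal [9] study clock auctions for spectrum reallocation. These works do not address differential privacy.

**Differentially private auctions.** The exponential mechanism is due to McSherry and Talwar [10], and Huang and Kannan [11] made it truthful for welfare maximization. Its error is additive and grows with the logarithm of the number of outcomes. For channel allocation this error can exceed the optimum. The single-sided spectrum auctions of [12], [13] aim at revenue. Diana et al. [3] give jointly private call auctions without spatial reuse.

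**Jointly private allocation.** Hsu et al. [5] and Huang and Zhu [6] obtain near-optimal allocations when supply is large, and show that near-optimality needs large supply. They work in the *billboard model*: a private signal is published, and each agent's outcome depends only on that signal and her own data. Dinitz et al. [14] show that strict feasibility obstructs billboard algorithms for matching. Proposition 1(b) is an observation of the same kind.

**Online selection.** The closest analogue of our lower bound concerns secretary and prophet problems with downward-closed constraints. Babaioff et al. [15] obtained a nearly logarithmic lower bound from disjoint teams, an example that we reuse. Rubinstein [16] gave polylogarithmic upper bounds. Rubinstein and Singla [17] showed that general values cost essentially a second logarithm, and Zhang [18] gave tight bounds. We share with [17] the theme that small decisions can constrain large ones. Their hardness comes from irrevocable online choices, whereas our mechanisms see all bids at once.

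**Techniques.** Lemma 4 uses the potential argument of private multiplicative weights [19], and its sketches resemble the fingerprints of Kleitman and Winston [20]. Section V uses the subsampling argument of Ghazi et al. [21] and the payment rule of Babaioff, Kleinberg and Slivkins [22].

## III. Technical Preliminaries

### A. Problem Model

There are $N\ge2$ buyers, $M\le N$ identical channels and a trusted auctioneer. The conflict graph is public, and we write $i\sim j$ if buyers $i$ and $j$ interfere. Each buyer wants one channel. Her value and her bid $b_i$ lie in $\{0\}\cup[1,H]$, where zero represents abstention. We put $h=1+\lfloor\log_2H\rfloor$.

An *allocation* is a set $J$ of pairs $(i,c)\in[N]\times[M]$ in which no buyer appears twice and interfering buyers have different channels. Mechanisms must always output an allocation. A buyer's *outcome* is her channel, if any, and her payment. We write $J_{-i}$ for $J$ with buyer $i$ removed.

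Except in Section V-A, the auctioneer already holds the channels. This corresponds to sellers with zero costs. The social welfare $W$ is then the total value of the winners, and $\mathrm{OPT}$ is its maximum over all allocations. A mechanism has *approximation ratio* $\rho$ if $E[W]\ge \mathrm{OPT}/\rho$ on every truthful bid profile.

Throughout, $1/N\le\epsilon\le1$.

### B. Related Solution Concepts

**Definition 1 (Truthfulness).** A mechanism is *universally truthful* if truthful reporting is a dominant strategy for every fixed value of its random coins. It is *truthful in expectation* if truthful reporting always maximizes expected utility. It is *individually rational* if a truthful participant never has negative utility. It is *budget balanced* if the auctioneer never pays out more than it collects.

**Definition 2 (Joint Differential Privacy [4]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*jointly private* if, for every participant $i$, all profiles $\mathbf D,\mathbf D'$ differing only in her report, and every event $\mathcal E$,
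$$\Pr[\mathcal M(\mathbf D)_{-i}\in\mathcal E]\le e^{\epsilon}\Pr[\mathcal M(\mathbf D')_{-i}\in\mathcal E]+\delta .$$
Here $\mathcal M(\cdot)_{-i}$ lists the outcomes of everyone except $i$. We omit $\delta$ when it is zero. Ordinary differential privacy is the same inequality for the entire output.

**Lemma 1 (Composition and Group Privacy [23]).** Under adaptive composition, the parameters $\epsilon$ add and the parameters $\delta$ add. If $r$ reports change, the outcomes of the remaining participants satisfy the inequality above with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$.

The next lemma is used only in Section V-A.

**Lemma 2 (Private Counts [23]–[25]).** For $T\ge1$ and $0<\delta<1$, there is an integer $\Delta\ge2$ with $\Delta=O(\epsilon^{-1}\log^2(2T)\log(2T/\delta))$ such that each of the following can be estimated with $(\epsilon,\delta)$-differential privacy:

(a) up to $\log_2(2T)$ numbers, each of sensitivity one;

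(b) all prefix sums of a stream of length $T$, online, where neighboring streams have $\ell_1$-distance at most two.

The estimate of a number $n$ always lies in $[n-\Delta,n]$.

*Proof.* The Laplace mechanism for (a) and the binary tree mechanism for (b) are $\epsilon$-private. All their errors are at most $\Delta/2$, except with probability $\delta/4$. Subtract $\Delta/2$ and clip each output to the required interval. Clipping has an effect with probability at most $\delta/4$, which costs $(1+e^\epsilon)\delta/4\le\delta$ in privacy. ∎

## IV. Our Mechanism: JSBG

### A. Design Rationale

We first show that the two established approaches cannot give a polylogarithmic ratio.

**Proposition 1.** Let $M=H=1$.

(a) Any mechanism that partitions the buyers into conflict-free groups independently of the bids, and serves members of only one group, has worst-case ratio $\Omega(\sqrt N/\log N)$.

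(b) Any billboard mechanism with an $(\epsilon,N^{-2})$-private signal has ratio at least $N/21$ on the complete graph. This holds even if it may cause interference with probability $N^{-2}$.

*Proof.* (a) Take $s=\lfloor\sqrt N\rfloor$ disjoint cliques of size $s$. One uniformly random buyer in each clique bids $1$, and all others bid $0$. Thus $\mathrm{OPT}=s$. A group meets each clique at most once, so its value $X$ satisfies $E[2^X]\le(1+1/s)^s\le e$. The best of at most $N$ groups therefore has expected value at most $\log_2(eN)$.

(b) Include any local coins in the signal. Let $\Gamma$ be the set of buyers who would take the channel, given the signal, if they bid $1$. When $i$ and $j$ alone bid $1$, we have $\Pr[i,j\in\Gamma]\le N^{-2}$. By privacy, this probability is at most $12N^{-2}$ on the zero profile. On that profile, $E|\Gamma|\le1+E\binom{|\Gamma|}{2}\le7$, so some $i$ lies in $\Gamma$ with probability at most $7/N$. When she alone bids $1$, she wins with probability at most $7e/N+N^{-2}\le21/N$. ∎

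JSBG posts a random price and samples an allocation among the buyers who accept it. There are two design challenges.

The first is to hide a buyer who could fit into many channels. Her total sampling weight over all channels must be small, but spreading it evenly may lose a factor $M$. We use a short *sketch* that tells every buyer how to divide her weight.

The second is that small allocations which cannot be extended may be numerous enough to dominate the sample. We score each allocation by the room it leaves for more buyers. Adding a winner never raises this score, which is what makes the sampling private.

### B. Design Detail

The grouping step has a parameter $\lambda\in[N^{-3},1]$. JSBG uses $\lambda=\epsilon/2$. Put
$$D=\frac{336\,\ln N\,\ln(2M)}{\lambda}.$$

**(1) Price Selection.** Draw $p$ uniformly from $\{1,2,4,\dots,2^{h-1}\}$, and let $S=\{i:b_i\ge p\}$.

**(2) Buyer Group Formation.** A *sketch* $F$ is a sequence of at most $N$ pairs from $[N]\times[M]$. It may repeat pairs and may mention buyers outside $S$. Let $d_F(i,c)$ count the entries $(j,c)$ of $F$ with $j\sim i$, and define
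$$x_{i,c}(F)=\frac{2^{-d_F(i,c)}}{\sum_{c'}2^{-d_F(i,c')}} .$$
Thus $\sum_cx_{i,c}(F)=1$ for every buyer $i$.

For a nonnegative vector $y$ indexed by pairs, the *load* on a pair is
$$\ell_y(i,c)=\sum_{c'}y_{i,c'}+\sum_{j\sim i}y_{j,c}.$$
This is the $y$-mass of the pairs that cannot be added to an allocation because it contains $(i,c)$.

The *score* $\Phi_S(F,J)$ is the maximum of $\|y\|_1$ subject to:

- $0\le y\le x(F)$, and $y_{i,c}=0$ for $i\notin S$;
- $\ell_y(a)\le D$ for every pair $a\in J\cup\operatorname{supp}(y)$.

The feasible region is a finite union of polytopes, so the maximum exists.

The procedure $\mathrm{Group}(S)$ samples a sketch $F$ and an allocation $J\subseteq S\times[M]$ together, with probability proportional to
$$w_S(F,J)=N^{-6|F|}\;e^{\lambda\Phi_S(F,J)}\prod_{a\in J}\lambda x_a(F).\tag{1}$$

**(3) Auction Outcome Release.** For each $(i,c)\in J$, buyer $i$ receives channel $c$ and pays $p$. The other buyers pay nothing. Each buyer is told only her own outcome.

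### C. Analysis

We prove privacy, truthfulness and the welfare guarantee in turn.

**Lemma 3.** Let $i\notin S$ and $S'=S\cup\{i\}$. The laws of $J_{-i}$ under $\mathrm{Group}(S)$ and $\mathrm{Group}(S')$ are pointwise within a factor $e^{2\lambda}$. Under $\mathrm{Group}(S')$, buyer $i$ wins with probability at most $\lambda/(1+\lambda)$, with equality if $S=\emptyset$.

*Proof.* Zeroing the coordinates of buyer $i$ in $y$ removes mass at most one and raises no load. Hence
$$\Phi_S(F,J)\le\Phi_{S'}(F,J)\le\Phi_S(F,J)+1.\tag{2}$$
Enlarging $J$ only adds constraints, so it cannot raise the score. Give weight zero to sets that are not allocations. Since $\sum_cx_{i,c}(F)=1$, every $J\subseteq S\times[M]$ satisfies
$$\sum_cw_{S'}(F,J\cup\{(i,c)\})\le\lambda\,w_{S'}(F,J).\tag{3}$$

By (2) and (3), the total weight under $S'$ of the event "the sketch is $F$ and the others receive $J$" lies between $w_S(F,J)$ and $(1+\lambda)e^\lambda w_S(F,J)\le e^{2\lambda}w_S(F,J)$. The normalizing constants obey the same bounds. This proves the first claim.

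The second claim follows from (3). If $S=\emptyset$, then $\Phi_{S'}$ is identically one and (3) is an equality. ∎

**Theorem 1.** JSBG is $\epsilon$-jointly private.

*Proof.* Fix $p$. Changing $b_i$ can only add $i$ to $S$ or remove her from it. The outcomes of the others are determined by $p$ and $J_{-i}$, so Lemma 3 applies with $2\lambda=\epsilon$. ∎

**Theorem 2.** JSBG is universally truthful and individually rational.

*Proof.* Fix the coins and the other bids. A buyer's bid decides only whether she joins $S$. Staying out gives utility zero. Joining gives nonnegative utility if her value is at least $p$, and nonpositive utility otherwise. ∎

For the welfare analysis, let $n(S)$ be the largest size of an allocation within $S$. We first show that a short sketch can achieve a high score.

**Lemma 4.** Let $n=n(S)$. Some sketch $F$ satisfies $|F|\le\lambda n/(24\ln N)$ and $\Phi_S(F,\emptyset)\ge n/2$.

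*Proof.* Fix an allocation $J^*$ of size $n$ within $S$, and let $S^*$ be its set of winners. Let $t_c\in\{0,1\}^N$ indicate its winners on channel $c$, and let $A$ be the adjacency matrix of the conflict graph. Then $t_c^\top At_c=0$.

For a sketch $F$, let $z$ equal $x(F)$ on $S^*\times[M]$ and zero elsewhere. Let $z_c$ be its column for channel $c$. Put $D_0=D/14\ge1$ and
$$\Psi(F)=\sum_{(i,c)\in J^*}\ln\frac1{x_{i,c}(F)} .$$
This potential is nonnegative, and it equals $n\ln M$ for the empty sketch.

Suppose we append $(j,c)$ to $F$. For each $i\sim j$, the numerator of $x_{i,c}$ is halved, and the common denominator of buyer $i$ is multiplied by $1-x_{i,c}/2$. So $\Psi$ changes by
$$(\ln2)(At_c)_j+\sum_{i\in S^*,\,i\sim j}\ln\Big(1-\frac{x_{i,c}}2\Big)\le(At_c)_j-\frac12(Az_c)_j .$$

Start with the empty sketch, and append any pair with $(Az_c)_j>2D_0+2(At_c)_j$ for as long as one exists. Each step lowers $\Psi$ by more than $D_0$. The process therefore stops after at most $n\ln M/D_0\le\lambda n/(24\ln N)\le N$ steps. At that point,
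$$Az_c\le2D_0\mathbf 1+2At_c\quad\text{for every }c.$$

Multiplying by $t_c^\top$ gives $t_c^\top Az_c\le2D_0\|t_c\|_1$. Multiplying by $z_c^\top$ and using the symmetry of $A$ then gives
$$z_c^\top Az_c\le2D_0\|z_c\|_1+4D_0\|t_c\|_1 .$$
Since $\|z\|_1=n$, summing over $c$ yields
$$\sum_az_a\,\ell_z(a)=n+\sum_cz_c^\top Az_c\le7D_0n=\frac{Dn}2 .$$
The pairs of load greater than $D$ thus carry $z$-mass at most $n/2$. Zeroing them leaves a feasible vector of mass at least $n/2$. ∎

**Lemma 5.** The output of $\mathrm{Group}(S)$ satisfies $E|J|\ge n(S)/(8D)$.

*Proof.* Assume $n=n(S)\ge1$. Write $Y=E|J|$ and $\Phi=\Phi_S(F,J)$.

*A high score forces a large allocation.* Fix $(F,J)$ and a vector $y$ attaining the score. The pairs that cannot be added to $J$ have $y$-mass at most $\sum_{a\in J}\ell_y(a)\le D|J|$. Adding any other pair $a\in\operatorname{supp}(y)$ keeps $y$ feasible, so it leaves the score unchanged. For such a pair,
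$$\Pr[F,J\cup\{a\}]=\lambda x_a(F)\Pr[F,J]\ge\lambda y_a\Pr[F,J].$$
Counting each allocation once for each of its elements, we get
$$Y=\sum_{F,J}\ \sum_{a\notin J}\Pr[F,J\cup\{a\}]\ge\lambda\,E\big[\max\{0,\Phi-D|J|\}\big].\tag{4}$$

This gives $\lambda E[\Phi]\le(1+\lambda D)Y$. Also, a single buyer of $S$ shows that $\Phi\ge1$ always. So (4) gives $Y\ge\lambda\Pr[J=\emptyset]\ge\lambda(1-Y)$, and hence $\lambda\le2Y$.

*The score is high unless the allocation is already large.* Let $Z$ be the sum of the weights (1). The sketch of Lemma 4 with $J=\emptyset$ shows that $\ln Z\ge\lambda n/4$. There are at most $N^{2t}$ sketches of length $t$, so
$$E\big[N^{-|J|}e^{-\lambda\Phi}\big]\le\frac1Z\cdot\frac{(1+\lambda/N)^N}{1-N^{-4}}\le\frac{e^{2\lambda}}Z .$$
The last step uses $-\ln(1-N^{-4})\le N^{-3}\le\lambda$. Jensen's inequality now gives
$$Y\ln N+\lambda E[\Phi]\ge\frac{\lambda n}4-2\lambda .$$

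Combining the two parts,
$$\frac{\lambda n}4\le(\ln N+5+\lambda D)\,Y\le2\lambda DY .\qquad∎$$

**Theorem 3.** On every conflict graph, JSBG has approximation ratio at most
$$16hD=O\big(\epsilon^{-1}\log N\,\log(2H)\,\log(2M)\big).$$

*Proof.* Let $S_p=\{i:b_i\ge p\}$. Every positive bid $b_i$ has a possible price in $(b_i/2,b_i]$. Restricting an optimal allocation to each $S_p$ therefore gives $\sum_pp\,n(S_p)\ge \mathrm{OPT}/2$. By Lemma 5,
$$E[W]\ge\frac1h\sum_p\frac{p\,n(S_p)}{8D}\ge\frac{\mathrm{OPT}}{16hD}.\qquad∎$$

## V. Improvement of JSBG

We now add sellers, remove the bound on the bids, and treat disk graphs.

### A. Extension to Double Auctions

Suppose $M$ sellers each own one channel and have private integer costs $q_m\in[0,q_{\max}]$. As in [1], the welfare $W$ is the value of the winning buyers minus the cost of the winning sellers. A seller's outcome is whether she sells and at what price. We assume that the identical channels are repacked after the sale, so a buyer's channel number does not identify a seller. Some purchased channels may remain unused.

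Here $\delta>0$ is needed. Under pure privacy, a seller with positive cost who ever sells must also sometimes sell when all buyers bid zero. That contradicts individual rationality or budget balance.

Let $\lambda=\epsilon/2$, and take $\Delta$ from Lemma 2 with $T=M(q_{\max}+1)$. A tilde denotes an estimate from that lemma.

**(1) Demand Estimation.** Choose $p$ and $S$ as before. Let $n_k$ be the largest number of buyers of $S$ that fit into $k$ channels. Compute $\tilde n_k$ for every power of two $k\le M$.

**(2) Seller Clock.** Every seller starts with the offer $q_{\max}$. For $s=q_{\max},\dots,0$, go through all $M$ sellers in a fixed order and lower each offer from $s$ to $s-1$. A seller leaves when her offer falls below her quotation.

After each step $t$, estimate the number $R_t$ of remaining sellers using Lemma 2(b). If $\tilde R_t\ge1$, let $k$ be the largest power of two not exceeding $\tilde R_t$, and put $B=s(\tilde R_t+\Delta)$. Stop if
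$$B\le\frac{p\,\tilde n_k}{16D}.\tag{5}$$
If the clock never stops, there is no trade.

**(3) Auction Outcome Release.** Run $\mathrm{Group}(S)$ with $k$ channels and the same $D$. Compute an estimate $\tilde Y$ of $|J|$. If $p\tilde Y\ge B$, the remaining sellers sell at their current offers, and the buyers in $J$ receive their channels at price $p$. Otherwise there is no trade.

**Theorem 4.** This auction is universally truthful, individually rational, budget balanced and $(3\epsilon,2\delta)$-jointly private. Consider any feasible trade that buys $K\ge6\Delta$ channels at total cost $C$ and serves buyers of total value $V$. Then
$$E[W]\ge\frac{V}{384\,hD}-C-\Delta H .$$

*Proof.* *Economic properties.* The proof of Theorem 2 applies to the buyers. A seller's report has no effect on the run while she remains, and her offers only decrease. It is therefore optimal for her to leave exactly when the offer drops below her cost.

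The allocation is feasible because $k\le\tilde R_t\le R_t$. When trade occurs, the sellers receive at most $sR_t\le B\le p\tilde Y\le p|J|$. This proves budget balance and shows that $W\ge0$ always.

*Privacy.* Changing a quotation changes at most two entries of the stream of departures. It affects the others only through the estimates $\tilde R_t$, so sellers have $(\epsilon,\delta)$-privacy.

A buyer $i$ affects the others through $(\tilde n_k)_k$, then $J_{-i}$, and then $\tilde Y$. Each $n_k$ has sensitivity one, so the first stage is $(\epsilon,\delta)$-private. The second is $\epsilon$-private by Lemma 3. Given $J_{-i}$, the number $|J|$ is $|J_{-i}|$ or $|J_{-i}|+1$, so the third is $(\epsilon,\delta)$-private. Lemma 1 gives the claim.

*Welfare.* Suppose the clock stops. Whether or not step (3) cancels the trade, $W\ge p\tilde Y-B$. Lemmas 4 and 5 remain valid with $k\le M$ channels, so (5) gives
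$$E[W\mid\text{steps (1) and (2)}]\ge\frac{p\,n_k}{16D}-p\Delta.\tag{6}$$

Let $n^*$ count the buyers of the comparison trade who lie in $S$. Let $t^*$ be the step at which $R_t$ would fall to $a=\lceil K/3\rceil$. Through that step, $\tilde R_t\ge a-\Delta\ge K/6$. Hence $k\ge K/12$, and keeping the largest groups of the comparison trade shows that $n_k\ge n^*/12$. If the clock stops by step $t^*$, the right side of (6) is at least $pn^*/(192D)-p\Delta$.

Otherwise (5) fails at step $t^*$. At that step, $s$ is the $(a+1)$-th smallest cost. Since $K\ge2a+\Delta$,
$$C\ge(K-a)s\ge(a+\Delta)s\ge B>\frac{pn^*}{192D}-p\Delta .$$

As $W\ge0$, the conditional expected welfare is at least $pn^*/(192D)-p\Delta-C$ in both cases. Finally, $E[pn^*]\ge V/(2h)$ and $p\le H$. ∎

### B. Extension to Unbounded Bids

We return to the setting without sellers and allow all bids in $[0,\infty)$. An allocation rule is *monotone* if each buyer's winning probability is nondecreasing in her bid. The next lemma specializes the payment rule of [22] and notes that it preserves joint privacy. The rule sometimes pays a rebate to a winner.

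**Lemma 6.** A monotone, $\epsilon$-jointly private allocation rule with ratio $\rho$ yields a mechanism with ratio $2\rho$ that is $\epsilon$-jointly private, individually rational and truthful in expectation.

*Proof.* Independently for each buyer, keep her bid $b$ with probability $1/2$. Otherwise replace it by $bU^2$, with $U$ uniform on $[0,1]$. Run the rule on the new bids. A winner pays $b$ if her bid was kept, and receives $b$ if it was replaced.

This is individually rational, and it at most halves the optimum in expectation. Given the resampling coins, a buyer's payment depends only on her own bid and allocation. So joint privacy is preserved.

Let $\xi(t)$ be a buyer's winning probability when her new bid is $t$. If she reports $b$, she wins with probability
$$X(b)=\tfrac12\xi(b)+\tfrac12\int_0^1\xi(bu^2)\,du,$$
which is nondecreasing. Her expected payment is $bX(b)-I(b)$, where
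$$I(b)=b\int_0^1\xi(bu^2)\,du=\frac{\sqrt b}2\int_0^b\frac{\xi(t)}{\sqrt t}\,dt .$$
Differentiating the last expression gives $I'=X$ almost everywhere, so $I(b)=\int_0^bX$. With value $v$, her expected utility is $(v-b)X(b)+\int_0^bX$. This is maximized at $b=v$. ∎

**Theorem 5.** For unbounded bids, there is an $\epsilon$-jointly private, individually rational mechanism that is truthful in expectation and has ratio $O(\epsilon^{-1}\log^2N\,\log(2M))$.

*Proof.* Put $\gamma=\epsilon/4$ and $\omega=\lceil\log_2(4N)\rceil$. Draw $\tau$ uniformly from $\{0,\dots,\omega-1\}$. The *class* of a positive bid $b$ is $\lfloor(\log_2b-\tau)/\omega\rfloor$.

Sample each positive bidder independently with probability $\gamma$. With probability $1/2$, allocate nothing. Otherwise run $\mathrm{Group}$ with $\lambda=1/2$ on the highest nonempty class of the sample. We check the hypotheses of Lemma 6.

*Monotonicity.* Fix $\tau$ and the other sampled buyers. Suppose $i$ is sampled and $\mathrm{Group}$ is run. Below the highest class of the others, she never wins. Within that class, she wins with probability at most $1/3$ by Lemma 3. Alone in the highest class, she wins with probability exactly $1/3$.

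*Privacy.* Again fix $\tau$ and the other sampled buyers. Let $P_0$ and $P_1$ be the laws of $J_{-i}$ when $i$ is not sampled and when she is.

- If she is below the highest class of the others, then $P_1=P_0$.
- If she is in that class, then $P_1\le eP_0$ by Lemma 3.
- If she is alone in the highest class, then $P_1$ is concentrated on $\emptyset$, while $P_0(\emptyset)\ge1/2$.

Thus $P_1\le3P_0$ in every case. Whatever she bids, the law of $J_{-i}$ lies between $(1-\gamma)P_0$ and $(1+2\gamma)P_0$. The ratio of these bounds is at most $e^\epsilon$.

*Welfare.* Fix a nonempty sample with highest bid $b^*$ and optimum $\mathrm{OPT}'\ge b^*$. The lower endpoint of its highest class is uniform among the $\omega$ powers of two in $(2^{-\omega}b^*,b^*]$. The smallest of these is at most $b^*/(2N)$, so the bids below it total at most $\mathrm{OPT}'/2$. The argument of Theorem 3 gives expected welfare at least $\frac12\cdot\frac1{8D}\cdot\frac{\mathrm{OPT}'}{4\omega}$. Here $D=O(\log N\log2M)$ and $E[\mathrm{OPT}']\ge\gamma\,\mathrm{OPT}$. ∎

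### C. Improved Mechanism for Disk Graphs

In the experiments of [1], two buyers conflict exactly when their distance in the plane is at most a fixed $d_0$. In this case the logarithms disappear.

**Theorem 6.** On such graphs, the properties of Theorem 5 can be achieved in polynomial time with ratio $O(1/\epsilon)$, for every $M$. For $M=1$, this ratio is optimal.

*Proof.* Tile the plane with squares of side $d_0/\sqrt2$, so the buyers in each square form a clique. Divide the squares into nine families by their coordinates modulo three, and keep one random family. Buyers in different kept squares do not conflict.

Assign every buyer a uniformly random channel. Then treat each kept square and each channel independently. Sample the buyers assigned there with probability $\gamma=\epsilon/4$. With probability $1/2$, serve the highest sampled bidder, breaking ties by index.

This rule is monotone. It is private by the argument of Theorem 5, now with $P_1\le2P_0$. Any allocation serves at most $M$ buyers per square. Each of the $M$ highest bidders of a square wins with probability at least
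$$\frac{\gamma}{18}\Big(1-\frac1M\Big)^{M-1}\ge\frac{\gamma}{18e}.$$
Lemma 6 completes the upper bound.

For optimality, let $M=1$ and let $\lceil1/\epsilon\rceil$ buyers of a clique bid $1$. One of them wins with probability at most $\epsilon$. When all the others bid zero, she wins with probability at most $e\epsilon$ by Lemma 1. ∎

## VI. Performance Limits

We now show that, on general conflict graphs, the factors $\epsilon^{-1}\log N$ and $\log(2\min\{H,N\})$ must be paid together.

**Theorem 7.** Let $N$ be sufficiently large, $M\le\sqrt N$, $N^{-1/60}\le\epsilon\le1$, $\delta\le1/N$ and $H\ge1$. There is a conflict graph on $N$ buyers on which every $(\epsilon,\delta)$-jointly private mechanism has approximation ratio
$$\Omega\big(\epsilon^{-1}\log N\,\log(2\min\{H,N\})\big).$$

We place competing teams of $r$ buyers at every node of a tree with $L$ levels. Privacy prevents a mechanism from favoring the rare teams in which everyone bids, which costs a factor $r$. Each winner also carries a few bits about the winners above her in the tree. If many buyers below a node are served, they can nearly identify the team served at that node. That team must then usually have no positive bidder, which costs a further factor $L$.

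### A. The Hard Instance

Set
$$\kappa=\Big\lfloor\frac{\log_2N}{12}\Big\rfloor,\quad L=\min\{\kappa,\,1+\lfloor\log_4H\rfloor\},\quad r=\Big\lfloor\frac{\kappa}{6\epsilon}\Big\rfloor,\quad\beta=2^{-\kappa/2},\quad\Lambda=10\kappa^2 .$$
For large $N$, we have $1\le r\le2^{\kappa/4}$ and $e^{\epsilon r}\le2^{\kappa/4}$. Consequently, for large $N$,
$$\beta re^{\epsilon r}\le1,\qquad2e\beta\Lambda L\le1,\qquad\beta+\beta^2\le\tfrac12.\tag{7}$$

**Sites.** Take a complete $4$-ary tree with levels $0,\dots,L-1$, and call its nodes *sites*. The value $v(u)$ of a site is the number of leaves in its subtree. The root has value $v_0=4^{L-1}\le H$, and each level has total value $v_0$.

**Labels.** For $1\le d<L$, put
$$m_d=\lceil\kappa/2^d\rceil,\qquad t_d=\lceil3\kappa/m_d\rceil\le\min\{3\kappa,\,3\cdot2^d\}.$$
A *label* $z$ consists of $\kappa$ free bits and one *tag* $\sigma_d(z)\in\{0,1\}^{m_d}$ for each $d$. Since $\sum_dm_d\le\kappa+L$, there are at most $2^{3\kappa}$ labels.

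**Lemma 7.** There are functions $f_{u,d}$ from labels to $\{0,1\}^{m_d}$, one for each site $u$ and each $d$, with the following property. For every $d$, all distinct sites $u_1,\dots,u_{t_d}$ and all strings $s_1,\dots,s_{t_d}$, fewer than $\Lambda$ labels $z$ satisfy $f_{u_j,d}(z)=s_j$ for every $j$.

*Proof.* Choose all function values independently and uniformly. Fix $d$, the sites and the strings. The labels satisfy the equations independently, each with probability $2^{-m_dt_d}\le2^{-3\kappa}$. So the probability that at least $\Lambda$ labels do is at most $1/\Lambda!\le2^{-10\kappa^2}$.

There are at most $\kappa(4^\kappa2^\kappa)^{3\kappa}=\kappa2^{9\kappa^2}$ choices of $d$, sites and strings. A union bound finishes the proof. ∎

**Conflict graph.** Take $M$ copies of the tree, each equipped with these functions. For every site $u$ and label $z$, create a *team* $(u,z)$ of $r$ buyers. A member of $(u,z)$ and a member of $(u',z')$ conflict in exactly the following cases, read symmetrically:

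- **(C1)** The sites $u$ and $u'$ lie in different trees.
- **(C2)** $u=u'$ and $z\ne z'$.
- **(C3)** The site $u'$ is a descendant of $u$ at distance $d\ge1$, and $\sigma_d(z')\ne f_{u',d}(z)$.

This uses at most $M\cdot4^\kappa\cdot2^{3\kappa}r\le\sqrt N\,2^{6\kappa}\le N$ buyers. Any remaining buyers are isolated and bid zero.

**Bids.** Independently, each team at a site $u$ is in one of three states:

- *full*, with probability $\beta^2$: all members bid $v(u)$;
- *single*, with probability $\beta$: one uniformly random member bids $v(u)$, and the others bid zero;
- *empty*, otherwise: all members bid zero.

### B. Analysis

All expectations below include the random bids.

**Lemma 8.** $E[\mathrm{OPT}]\ge MLr\,v_0/2$.

*Proof.* Give each tree its own channel. Choose one team per site, working down from the root. At a site $u'$, the teams chosen at its ancestors prescribe some tags through (C3). Set the other tags to zero.

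The free bits leave $2^\kappa$ candidate teams, whose states are independent of the earlier choices. Choose a full candidate if there is one, and any candidate otherwise. A full candidate exists with probability $1-(1-2^{-\kappa})^{2^\kappa}\ge1/2$.

The teams chosen in one tree do not conflict, and the sites of that tree have total value $Lv_0$. ∎

Now fix an $(\epsilon,\delta)$-jointly private mechanism. Write its welfare as $W=W_{\rm full}+W_{\rm single}$, according to the state of each winner's team.

**Lemma 9.** $E[W_{\rm full}]\le E[W_{\rm single}]+v_0$.

*Proof.* For a buyer $j$, let $\mathcal F_j$ be the event that her team is full. Let $\mathcal S_j$ be the event that she is its only positive bidder. These events have probabilities $\beta^2$ and $\beta/r$.

With the other teams fixed, the two profiles differ in $r-1$ bids, none of which is hers. Lemma 1 gives
$$\Pr[j\text{ wins}\mid\mathcal F_j]\le e^{\epsilon r}\Pr[j\text{ wins}\mid\mathcal S_j]+re^{\epsilon r}\delta .$$
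Multiplying by $\beta^2$ and using (7), we get
$$\Pr[j\text{ wins},\,\mathcal F_j]\le\Pr[j\text{ wins},\,\mathcal S_j]+\delta .$$
Multiply by the value of her site and sum over $j$. The error terms total at most $N\delta v_0\le v_0$. ∎

**Lemma 10.** $E[W_{\rm single}]\le6Mv_0$.

*Proof.* A channel *occupies* a site if it is given to some buyer there. By (C1), a channel occupies sites in only one tree. By (C2), it serves only one team at each site.

A channel *exposes* a site $u$ if, for some $d\ge1$, it occupies at least $t_d$ descendants of $u$ at distance $d$. We split $W_{\rm single}$ according to whether the winner's channel exposes her site.

*(1) Unexposed sites.* Fix a channel, and let $U$ be the set of sites that it occupies but does not expose. For $u\in U$, the sites of $U$ in the subtree of $u$ have total value at most
$$v(u)\Big(1+\sum_{d\ge1}3\cdot2^d\cdot4^{-d}\Big)=4v(u).$$
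The topmost sites of $U$ have disjoint sets of leaves, so their values sum to at most $v_0$. Thus $U$ has total value at most $4v_0$. A single team at $u$ contributes at most $v(u)$. Over all channels, this part of $W_{\rm single}$ is always at most $4Mv_0$.

*(2) Exposed sites.* We build a list $\mathcal L_u$ of labels for every site $u$. For each channel that exposes $u$, take the least suitable $d$ and the first $t_d$ descendants $u_1,\dots,u_{t_d}$ that it occupies at that distance. Let $z_j$ be the label of the team it serves at $u_j$. Add to $\mathcal L_u$ every label $z$ such that
$$f_{u_j,d}(z)=\sigma_d(z_j)\quad\text{for all }j.$$

These lists have three properties:

- By (C3), if a channel exposes $u$ and serves the team $(u,z)$, then $z\in\mathcal L_u$.
- The list $\mathcal L_u$ is determined by the outcomes of buyers at sites other than $u$.
- Each channel exposes sites in only one tree and, by Lemma 7, adds fewer than $\Lambda$ labels per site. Hence $\sum_uv(u)|\mathcal L_u|\le\Lambda MLv_0$ always.

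Consider a team $g=(u,z)$. Making it single rather than empty changes one bid at site $u$. By the second property, joint privacy applies to the event $z\in\mathcal L_u$. Since $g$ is empty with probability at least $1/2$,
$$\Pr[z\in\mathcal L_u,\ g\text{ single}]\le\beta\big(e\Pr[z\in\mathcal L_u\mid g\text{ empty}]+\delta\big)\le2e\beta\Pr[z\in\mathcal L_u]+\delta .$$
Multiply by $v(u)$ and sum over all teams. By the other two properties and (7), this part of $W_{\rm single}$ has expectation at most
$$2e\beta\Lambda MLv_0+N\delta v_0\le2Mv_0 .\qquad∎$$

*Proof of Theorem 7.* Lemmas 9 and 10 give $E[W]\le13Mv_0$. A mechanism with ratio $\rho$ has $E[W]\ge E[\mathrm{OPT}]/\rho$, so Lemma 8 gives $\rho\ge Lr/26$. Finally, $r=\Omega(\epsilon^{-1}\log N)$ and $L=\Omega(\log(2\min\{H,N\}))$. ∎

Using Theorem 3 when $H\le N$ and Theorem 5 otherwise, we obtain our main result.

**Corollary 1.** Under the hypotheses of Theorem 7, let $\rho^*$ be the best ratio that $(\epsilon,\delta)$-jointly private mechanisms can guarantee on all conflict graphs. There are absolute constants $c_1,c_2>0$ such that
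$$c_1\,\frac{\log N\,\log(2\min\{H,N\})}{\epsilon}\ \le\ \rho^*\ \le\ c_2\,\log(2M)\,\frac{\log N\,\log(2\min\{H,N\})}{\epsilon}.$$
The upper bound holds with $\delta=0$, individual rationality and exact truthfulness. The truthfulness is universal if $H\le N$, and in expectation otherwise.

## VII. Conclusions

For any fixed number of channels, we have determined the welfare cost of joint differential privacy in spectrum auctions up to a constant factor. It is $\Theta(\epsilon^{-1}\log N)$ for zero-one bids and $\Theta(\epsilon^{-1}\log^2N)$ for unrestricted bids. Requiring truthfulness and pure privacy changes it by at most a constant factor.

Three limitations remain. When $M$ grows, we do not know whether the factor $\log(2M)$ is necessary. The double auction guarantee has an additive term and applies only to sufficiently large trades, and we do not claim that these terms are optimal. Finally, our mechanisms for general graphs have large constants and are not computationally efficient. Even without privacy, a polynomial-time mechanism with a polylogarithmic ratio on all graphs would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ [26].

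## References

[1] Z. Chen, T. Ni, H. Zhong, S. Zhang and J. Cui, "Differentially private double spectrum auction with approximate social welfare maximization," *IEEE Trans. Inf. Forensics Security*, 2019. arXiv:1810.07873.

[2] X. Zhou and H. Zheng, "TRUST: A general framework for truthful double spectrum auctions," *INFOCOM*, 2009.

[3] E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi and J. Ziani, "Differentially private call auctions and market impact," *EC*, 2020.

[4] M. Kearns, M. Pai, A. Roth and J. Ullman, "Mechanism design in large games: Incentives and privacy," *ITCS*, 2014.

[5] J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu, "Private matchings and allocations," *STOC*, 2014.

[6] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," *SODA*, 2018.

[7] R. P. McAfee, "A dominant strategy double auction," *J. Economic Theory*, 1992.

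[8] M. Hoefer, T. Kesselheim and B. Vöcking, "Approximation algorithms for secondary spectrum auctions," *SPAA*, 2011.

[9] P. Milgrom and I. Segal, "Clock auctions and radio spectrum reallocation," *J. Political Economy*, 2020.

[10] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[11] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," *FOCS*, 2012.

[12] R. Zhu, Z. Li, F. Wu, K. G. Shin and G. Chen, "Differentially private spectrum auction with approximate revenue maximization," *MobiHoc*, 2014.

[13] R. Zhu and K. G. Shin, "Differentially private and strategy-proof spectrum auction with approximate revenue maximization," *INFOCOM*, 2015.

[14] M. Dinitz, G. Z. Li, Q. C. Liu and F. Zhou, "Edge-private matching kernels through local decoding," arXiv:2501.00926.

[15] M. Babaioff, N. Immorlica and R. Kleinberg, "Matroids, secretary problems, and online mechanisms," *SODA*, 2007.

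[16] A. Rubinstein, "Beyond matroids: Secretary problem and prophet inequality with general constraints," *STOC*, 2016.

[17] A. Rubinstein and S. Singla, "Secretary, prophet, and stochastic probing via big-decisions-first," arXiv:2604.00437, 2026.

[18] H. Zhang, "Tight bounds for downward-closed prophet and secretary problems," arXiv:2611.16880, 2026.

[19] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[20] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, 1982.

[21] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon, "Individualized privacy accounting via subsampling with applications in combinatorial optimization," *ICML*, 2024.

[22] M. Babaioff, R. Kleinberg and A. Slivkins, "Truthful mechanisms with implicit payment computation," *EC*, 2010.

[23] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

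[24] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[25] T.-H. H. Chan, E. Shi and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Security*, 2011.

[26] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, 2007.
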